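\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=3cm,right=2.5cm,left=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A topological Junta theorem for discrete and continuous models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{The Junta theorems of Friedgut and Austin approximate a function, on average, by a function of few coordinates. We prove a counterpart which is exact up to homotopy. Let $X$ be a compact connected metric space, let $Y$ be a compact Riemannian manifold or a finite simplicial complex, and give $X^n$ the maximum metric. Then every $L$-Lipschitz map $X^n\to Y$ is homotopic to a map of at most $N(X,Y,L)$ coordinates, whatever $n$ is. The reason is that two $L$-Lipschitz maps which are close in $L^1(\mu^{\otimes n})$, for $\mu$ of full support, are homotopic, with a threshold independent of $n$. It follows that the polymorphisms from a connected finite complex to a finite complex have bounded essential arity up to homotopy. When $X$ is a manifold or a finite complex, our bound on $N$ is doubly exponential in a power of $L$, and an example shows that one exponential is needed. The proof replaces the heat semigroup by a Hamilton--Jacobi semigroup which nearly preserves the range of a vector-valued map.}
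\end{abstract}

\section{Introduction}

Since the work of Kahn, Kalai and Linial \cite{KKL}, influences have been a basic tool for describing functions of many variables. Call a function an \textit{$N$-junta} if it depends on at most $N$ coordinates. By Friedgut's theorem \cite{Fri}, a Boolean function on the uniform discrete cube with total influence $I$ agrees with an $e^{O(I/\varepsilon)}$-junta outside a set of measure $\varepsilon$. Austin \cite{Aus} found a continuous version. Bouyrie \cite{Bou} then showed that Austin's semigroup argument handles at once products of graphs, slices of the cube and products of hypercontractive log-concave measures.

In this paper, a power $X^n$ of a metric space always carries the metric $\max_i d(x_i,y_i)$. The Lipschitz constant of a smooth function on $[0,1]^n$ is then $\sup_x\sum_i|\partial_if(x)|$, so that a Lipschitz bound is a pointwise bound on the total influence. Austin's result reads as follows.

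\begin{theorem}[\cite{Aus}]\label{thm:austin}
Let $X$ be a compact, connected and locally connected metric space, and let $\mu$ be a probability measure on $X$ with full support. For all $L,\varepsilon>0$ there is $N$ such that, for every $n$, every $L$-Lipschitz function $X^n\to\R$ is within $\varepsilon$ of an $N$-junta in $L^1(\mu^{\otimes n})$.
\end{theorem}

All these theorems leave an exceptional set on which they say nothing. On the discrete cube a pointwise bound removes this set: Simon \cite{Sim} proved that a Boolean function of maximal sensitivity $s$ is an $s4^s$-junta. In continuous models this fails. As noted in \cite{Aus}, the $1$-Lipschitz function $\max_ix_i$ on $[0,1]^n$ is not even uniformly close to a junta. We ask whether the exceptional set can carry any topology when the function takes its values in a curved space. Our main result is that it cannot.

\begin{theorem}\label{thm:main}
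Let $X$ be a compact connected metric space, let $Y$ be a compact Riemannian manifold or a finite simplicial complex, and let $L\ge1$. There is $N=N(X,Y,L)$ such that, for every $n$, every $L$-Lipschitz map $f:X^n\to Y$ is homotopic to an $N$-junta. The junta is obtained from $f$ by freezing coordinates, and the homotopy can be chosen $N$-Lipschitz on $X^n\times[0,1]$.

If $X$ is a Riemannian manifold or a finite simplicial complex, then $N\le\exp\exp(CL^C)$, where $C=C(X,Y)$.
\end{theorem}

Behind it lies a rigidity property.

\begin{theorem}\label{thm:rigid}
Let $X,Y,L$ be as above, and let $\mu$ be a probability measure on $X$ with full support. There is $\varepsilon=\varepsilon(X,\mu,Y,L)>0$ such that, for every $n$, any two $L$-Lipschitz maps $f,f':X^n\to Y$ with
\[
\int_{X^n}d(f,f')\,d\mu^{\otimes n}\le\varepsilon
\]
are homotopic.
\end{theorem}

For fixed $n$ this is clear, since Lipschitz maps which are close enough in $L^1$ are uniformly close. That argument needs $\varepsilon$ to be exponentially small in $n$. In Theorem~\ref{thm:rigid} the two maps may be far apart at some points.

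For some targets Theorem~\ref{thm:main} is elementary. A map from a torus to a circle is classified by its degrees in the $n$ variables, and the sum of their absolute values is $O(L)$. The closest earlier results that we know go further in this direction, for maps induced by graph colourings. Krokhin, Opr\v{s}al, Wrochna and \v{Z}ivn\'y \cite{KOWZ} use the bound on the degrees for equivariant maps from tori to the circle. Avvakumov, Filakovsk\'y, Opr\v{s}al, Tasinato and Wagner \cite{AFOTW} bound the number of variables involved in a cohomological invariant of equivariant maps from tori to $S^2$. Their bounds are polynomial, hence much better than ours, but they concern invariants of a fixed degree. Quantitative homotopy theory \cite{Gro,Man} does treat the whole homotopy class of a Lipschitz map, but for a fixed domain. Here the dimension of the domain is unbounded, and already $S^2$ has non-zero homotopy groups in infinitely many degrees. We are not aware of an earlier result which controls the whole class uniformly in $n$ for general targets.

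The proofs in \cite{Aus,Bou} average $f$ over its coordinates of small influence. This cannot be done here, because an average of points of $Y$ need not be near $Y$. We construct instead a nonlinear mean. It is insensitive to sets of very small measure, as an integral is, and yet it nearly respects the range of a map, as evaluation at a point does. It comes from an equation which transports the coordinates of small influence and stops those of large influence. The speed varies slowly with the logarithm of the influence. This is the device behind Ribe's quasi-linear functional on $\ell_1$ \cite{Rib}.

Section~\ref{sec:frame} fixes the notation. The nonlinear mean is built in Section~\ref{sec:cube}. Section~\ref{sec:prod} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:rigid}, with an equivariant version and some consequences. Section~\ref{sec:disc} treats complexes and graphs, and Section~\ref{sec:lower} gives the lower bound.

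\section{Framework}\label{sec:frame}

Throughout, $|\cdot|$ is the maximum norm on $\R^m$ or $\R^n$. A map to $\R^m$ is thus $L$-Lipschitz if and only if its components are. An $L$-Lipschitz real function $u$ on a cube or a flat torus satisfies $\sum_i|\partial_iu|\le L$ almost everywhere.

\subsection{Discrete setting}

Let $K$ be a finite simplicial complex with vertex set $V$. Its realization $|K|\subset\R^V$ is the set of probability vectors whose support is a face. Given a second complex $K'$ with vertex set $V'$, a \textit{polymorphism} is a map $p:V^n\to V'$ such that $p(\sigma_1\times\cdots\times\sigma_n)$ is a face of $K'$ whenever $\sigma_1,\ldots,\sigma_n$ are faces of $K$. It induces a continuous map $|p|:|K|^n\to|K'|$. Namely, $|p|(x)$ is the law of $p(v_1,\ldots,v_n)$, where the $v_i$ are independent with laws $x_i$.

For instance, if $K$ and $K'$ are the clique complexes of two connected graphs, the polymorphisms are the maps which are $1$-Lipschitz for the graph distances. This includes maps on the discrete tori $(\Z/k\Z)^n$ with the maximum metric.

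\subsection{Continuous setting}\label{sec:conv}

After a bi-Lipschitz change of metric, which only multiplies $L$ by a constant, we assume that $Y\subset\R^m$. For some $\delta_Y>0$ there is a Lipschitz retraction $R$ of the closed $\delta_Y$-neighbourhood of $Y$ onto $Y$. For an embedded manifold, take the Euclidean nearest point. For a complex on $m$ vertices, take $\delta_Y=1/(4m)$ and let $R(y)$ be the probability vector proportional to $\big((y^a-\dist(y,Y))_+\big)_{a\le m}$.

We allow a finite group $G$ of symmetries. It acts freely and isometrically on $X$, and diagonally on $X^n$. When $G$ is not trivial, we require $Y$ to be a complex with a simplicial action of $G$. Then $G$ permutes the coordinates of $\R^m$ and $R$ is equivariant. We put $\delta_X=\min\{d(x,gx):x\in X,\ g\ne1\}$, with $\delta_X=\infty$ for the trivial group. Only the trivial group is needed for Theorems~\ref{thm:main} and~\ref{thm:rigid}.

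The map $x\mapsto d(x,\cdot)$ embeds $X$ isometrically and equivariantly in the Banach space $E=C(X)$. An $L$-Lipschitz map $f:X^n\to\R^m$ extends to $E^n$ by McShane's formula
\[
f^a(y)=\min_{x\in X^n}\Big(f^a(x)+L\max_i\|x_i-y_i\|\Big).
\]
The extension is $L$-Lipschitz, and it is equivariant if $f$ is. For probability measures on $E$, we write $W_\infty(\nu,\nu')\le\rho$ if they have a coupling in which the two points are almost surely within distance $\rho$. This distance satisfies the triangle inequality, and a bound on it passes to mixtures and to products.

Finally, a coordinate $i$ is \textit{inessential} for a continuous map $f:X^n\to Y$ if $f$ is homotopic to a map $f'$ which does not depend on $x_i$. Otherwise it is \textit{essential}. If $i$ is inessential and $\pi$ freezes $x_i$ at any given point, then $f\circ\pi\simeq f'\circ\pi=f'\simeq f$. Repeating this, one can freeze any set of inessential coordinates without changing the homotopy class.

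\section{The case of the solid cube: a nonlinear mean}\label{sec:cube}

The following statement is the analytic core of the paper.

\begin{theorem}\label{thm:mean}
Let $m\ge1$, $M\ge1$ and $0<\delta\le1$. Put $\varepsilon=\exp(-\exp(C_0mM/\delta))$, where $C_0$ is a large numerical constant. For every $n$ there are real functionals $\M_t$, $0\le t\le2$, on the $M$-Lipschitz functions $[0,1]^n\to\R$, with the following properties. When they are applied componentwise to $M$-Lipschitz maps $u,u':[0,1]^n\to\R^m$,
\begin{enumerate}
\item[(i)] $\M_0u=u(0)$ and $|\M_tu-\M_su'|\le\|u-u'\|_\infty+2M|t-s|$;
\item[(ii)] $\M_tu$ is within distance $\delta$ of the range $u([0,1]^n)$;
\item[(iii)] if $\Leb\{|u-u'|>\delta\}\le\varepsilon$, then $|\M_2u-\M_2u'|\le5\delta$.
\end{enumerate}
\end{theorem}

We first define the functionals. Set
\[
\theta=\frac{\delta}{8mM},\qquad\eta=\frac{\delta^2}{mM},\qquad\eta_0=\eta\,e^{-2/\theta}.
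\]
Since $\log(\eta/\eta_0)=2/\theta$, there is a smooth even function $\chi:\R\to[0,1]$ with
\[
\chi(s)=1\ \text{ for }|s|\le\eta_0,\qquad\chi(s)=0\ \text{ for }|s|\ge\eta,\qquad|s\chi'(s)|\le\theta .
\]
Let $\beta(s)=\int_0^s\chi$, and write $\beta(s)=c(s)s$ with $c(s)=\int_0^1\chi(\sigma s)\,d\sigma$. Then $|sc'(s)|\le\theta$, and therefore
\begin{equation}\label{eq:ribe}
|\beta(p)-c(s)p|\le\theta|p|\log\frac{s}{|p|}\le\theta s\qquad\text{whenever }|p|\le s.
\end{equation}

Let $\T=\R/6\Z$, and define $\lambda:\T\to[0,1]$ by $\lambda(s)=(1-|s-1|)_+$ for $s\in[-3,3]$. Thus $\lambda$ is $1$-Lipschitz, vanishes outside $[0,2]$, and is the identity on $[0,1]$. Let $0<\kappa<1/(2n)$. We shall take $\kappa$ small in terms of $n,m,M,\delta$. Below, $o(1)$ denotes a quantity which tends to $0$ with $\kappa$, uniformly in $u$, $u'$ and $t$.

Given an $M$-Lipschitz function $u$, let $U_0$ be the convolution of $r\mapsto u(\lambda(r_1),\ldots,\lambda(r_n))$ with a fixed smooth probability density supported in $[-\kappa,\kappa]^n$. It is $M$-Lipschitz on $\T^n$, and the convolution changes values by at most $M\kappa$. Let $U_t$ solve
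\begin{equation}\label{eq:HJ}
\partial_tU=\kappa\Delta U+\sum_{i=1}^n\beta(\partial_iU)\qquad\text{on }\T^n\times[0,2].
\end{equation}
The nonlinearity is smooth and globally Lipschitz, so there is a unique smooth solution (see \cite[Chapter~15]{Tay}). We put
\[
\M_tu=\int_WU_t(r)\,dr,\qquad W=[-2,-1]^n .
\]
If $\beta$ were the identity and $\kappa$ were zero, $\M_2u$ would be the integral of $u$.

The difference $w=U-U'$ of two solutions satisfies the linear equation
\begin{equation}\label{eq:diff}
\partial_tw=\kappa\Delta w+\sum_ib_i\,\partial_iw,\qquad b_i=\int_0^1\chi\big(\sigma\partial_iU+(1-\sigma)\partial_iU'\big)\,d\sigma\in[0,1].
\end{equation}
By the maximum principle, $\|w_t\|_\infty$ does not increase. Translates of a solution are solutions, so $U_t$ stays $M$-Lipschitz:
\begin{equation}\label{eq:lip}
\sum_i|\partial_iU_t|\le M .
\end{equation}

Three lemmas are needed. The first says that large derivatives never reach $W$.

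\begin{lemma}\label{lem:grad}
For every $j$ and $t$, we have $|\partial_jU_t|\le\eta+o(1)$ on $W$.
\end{lemma}

\begin{proof}
The function $p=\partial_jU$ solves $\partial_tp=\kappa\Delta p+\sum_i\chi(\partial_iU)\,\partial_ip$. Fix a smooth $\zeta:\T\to[0,1]$ equal to $1$ on $[-\frac12,\frac52]$ and to $0$ on $[-2,-1]$. Put $A=1+M\|\zeta''\|_\infty$ and
\[
\bar p(r,t)=\eta+M\zeta(r_j)+A\kappa t .
\]
At time $0$ we have $|p|\le M\zeta(r_j)<\bar p$. Suppose that $p=\bar p$ at some point, and consider the first time at which this happens. At that point $\partial_t(p-\bar p)\ge0$, $\nabla(p-\bar p)=0$ and $\Delta(p-\bar p)\le0$. For $i\ne j$ we get $\partial_ip=0$. For $i=j$ we have $\chi(\partial_jU)=0$, because $p\ge\eta$. The first-order terms therefore vanish, and
\[
\partial_tp=\kappa\Delta p\le\kappa M\zeta''(r_j)<A\kappa=\partial_t\bar p,
\]
a contradiction. The same argument applies to $-p$. On $W$ we have $\bar p\le\eta+2A\kappa$.
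\end{proof}

The components of a map evolve separately, each with its own speeds. The second lemma uses \eqref{eq:ribe} to show that they nearly follow one common transport.

\begin{lemma}\label{lem:range}
Let $U=(U^a)_{a\le m}$ be the solutions attached to the components of $u$. Then $U_t(r)$ is within $3\delta/8+o(1)$ of the range of $u$, for all $r$ and $t$.
\end{lemma}

\begin{proof}
Let $s_i=\max_a|\partial_iU^a|$. By \eqref{eq:lip}, $\sum_is_i\le mM$. By \eqref{eq:ribe},
\[
\partial_tU^a=\kappa\Delta U^a+\sum_ic(s_i)\,\partial_iU^a+e^a,\qquad|e^a|\le\theta\sum_is_i\le\frac\delta8 .
\]
The coefficients $c(s_i)$ do not depend on $a$. Let $D:\R^m\to\R$ be a mollification of the distance to the range of $u$, within $\delta/16$ of that distance. It satisfies $\sum_a|\partial_aD|\le1$, and its second derivatives are bounded in terms of $m$ and $\delta$. For $z=D(U)$, the chain rule gives
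\[
\partial_tz-\kappa\Delta z-\sum_ic(s_i)\,\partial_iz=\sum_ae^a\,\partial_aD-\kappa\sum_i\nabla^2D(\partial_iU,\partial_iU)\le\frac\delta8+o(1).
\]
Initially $z\le\delta/16+o(1)$. By the maximum principle, $z\le\delta/16+\delta/4+o(1)$ up to time $2$. Returning from $D$ to the distance costs a further $\delta/16$.
\end{proof}

The third lemma says that a Lipschitz function which is rarely large remains so when a bounded number of coordinates are chosen by an adversary. It is related to the link between geometric influences and uniform enlargement in \cite{KMS}.

\begin{lemma}\label{lem:hamming}
Let $\varphi:[0,1]^n\to\R$ be $\Lambda$-Lipschitz. Let $\varphi_k(y)$ be the maximum of $\varphi$ over the points which differ from $y$ in at most $k$ coordinates. Then
\[
\Leb\{\varphi_k>2\delta\}\le(1+\Lambda k/\delta)^k\,\Leb\{\varphi>\delta\}.
\]
\end{lemma}

\begin{proof}
Let $a\in\R$, $h>0$ and $\psi=(\varphi-a)_+$. If $\varphi(y)\le a$ and $\varphi_1(y)>a+h$, then $\psi$ varies by more than $h$ on some coordinate line through $y$. The set of such $y$ has measure at most $h^{-1}\sum_i\int|\partial_i\psi|$. Since $\nabla\psi=0$ almost everywhere on $\{\varphi\le a\}$, we obtain
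\[
\Leb\{\varphi_1>a+h\}\le(1+\Lambda/h)\Leb\{\varphi>a\}.
\]
The function $\varphi_1$ is again $\Lambda$-Lipschitz, and $\varphi_{j+1}=(\varphi_j)_1$. Apply the inequality $k$ times with $h=\delta/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
(i) We have $U_0=u(0)$ on $W$. The bound $|\M_tu-\M_tu'|\le\|u-u'\|_\infty$ follows from \eqref{eq:diff}. Integrating \eqref{eq:HJ} over $W$, and using \eqref{eq:lip} and $|\beta(p)|\le|p|$, gives $|\frac{d}{dt}\M_tu|\le2\kappa nM+M\le2M$.

(ii) For small $\kappa$, Lemma~\ref{lem:grad} and \eqref{eq:lip} give $\sum_j(\partial_jU^a_t)^2\le2\eta M$ on $W$. By the Poincar\'e inequality on the unit cube,
\[
\sum_a\int_W(U_t^a-\M_tu^a)^2\le\frac{2m\eta M}{\pi^2}\le\frac{\delta^2}4 .
\]
Hence $|U_t(r)-\M_tu|\le\delta/2$ for some $r\in W$, and Lemma~\ref{lem:range} concludes.

(iii) Fix a component and consider \eqref{eq:diff}. We have $b_i=1$ unless $|\partial_iU|$ or $|\partial_iU'|$ exceeds $\eta_0$. By \eqref{eq:lip}, it follows that $\sum_i(1-b_i)\le2M/\eta_0$ everywhere. Let $r\in W$, and let $Z$ solve
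\[
dZ_s=b(Z_s,2-s)\,ds+\sqrt{2\kappa}\,dB_s,\qquad Z_0=r,
\]
with $B$ a Brownian motion. By It\^o's formula, $w_2(r)=\E\,w_0(Z_2)$. Put $y=r+(2,\ldots,2)\in[0,1]^n$. Then
\[
Z_2=y-\xi+\sqrt{2\kappa}\,B_2,\qquad\xi_i=\int_0^2(1-b_i)\,ds\ge0,\qquad\sum_i\xi_i\le\frac{4M}{\eta_0}.
\]
At most $k=\lceil8M^2/(\delta\eta_0)\rceil$ of the $\xi_i$ exceed $\delta/(2M)$. So the point $(\lambda(y_i-\xi_i))_i$ is within $\delta/(2M)$ of a point which differs from $y$ in at most $k$ coordinates. The function $\varphi=|u-u'|$ is $2M$-Lipschitz, and therefore
\[
|w_2(r)|\le\varphi_k(y)+\delta+o(1).
\]
Since $\varphi\le\delta$ somewhere, $\varphi\le3M$ everywhere. Integrating over $W$ and using Lemma~\ref{lem:hamming},
\[
|\M_2u-\M_2u'|\le3\delta+3M(1+2Mk/\delta)^k\varepsilon+o(1).
\]
Now $k\le1+8m(M/\delta)^3e^{16mM/\delta}$, so the middle term is at most $\delta$ when $C_0$ is large enough. It remains to take $\kappa$ small.
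\end{proof}

\section{The case of products of connected spaces}\label{sec:prod}

In this section $X$ is a compact connected metric space, and $Y$ and $G$ are as in Section~\ref{sec:conv}. For $T\subset\{2,\ldots,n\}$, let $\pi_T:X^n\to X^n$ replace $x_i$ by $x_1$ for all $i\in T$. Unlike freezing, this operation is equivariant.

\begin{theorem}\label{thm:equi}
For every $L\ge1$ there is $N$, independent of $n$, with the following property. Every equivariant $L$-Lipschitz map $f:X^n\to Y$ is joined by an equivariant $N$-Lipschitz homotopy to $f\circ\pi_T$, for some $T$ with $n-|T|\le N$. If $X$ is a Riemannian manifold or a finite simplicial complex, then $N\le\exp\exp(CL^C)$, with $C$ independent of $L$.
\end{theorem}

Fix an invariant probability measure $\mu$ on $X$ with full support. By compactness,
\[
\omega(\rho)=\inf_{x\in X}\mu\{y:d(x,y)<\rho/2\}
\]
is positive for every $\rho>0$. To use Theorem~\ref{thm:mean}, we need a deformation of the identity along which every point of $X$ is nearly distributed according to $\mu$. On the circle, rotations do this. The next lemma provides a substitute in general. Its partitions by balls of variable radius are in the spirit of \cite{CKR}.

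\begin{lemma}\label{lem:sweep}
Let $0<\rho<\delta_X/5$ and $\omega=\omega(\rho)$.
\begin{enumerate}
\item[(a)] There is a $4\rho\omega^{-2}$-Lipschitz curve $\gamma:\R/\Z\to E$ with $W_\infty(\gamma_*\Leb,\mu)\le3\rho$.
\item[(b)] There is a map $\Phi:X\times[0,1]\to E$, equivariant in $x$ and with values within $3\rho$ of $X$, such that $\Phi(x,0)=x$,
\[
\|\Phi(x,r)-\Phi(x',r')\|\le41\,\omega^{-5}\big(d(x,x')+\rho|r-r'|\big),
\]
and $W_\infty(\Phi(x,\cdot)_*\Leb,\mu)\le8\rho$ for every $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z_1,\ldots,z_J$ be a maximal family of points at mutual distances at least $\rho$. Partition $X$ into cells $A_j$ according to the nearest $z_j$. Each $A_j$ contains the open ball of radius $\rho/2$ about $z_j$ and lies in that of radius $\rho$. Hence $\mu(A_j)\ge\omega$ and $J\le1/\omega$.

Join $z_j$ to $z_{j'}$ when $d(z_j,z_{j'})<2\rho$, allowing loops. This graph is connected because $X$ is. It has a closed walk of at most $2J$ steps which leaves every vertex at least once. Let $\gamma$ follow this walk along segments of $E$, the time $\mu(A_j)$ being shared equally among the steps which leave $z_j$. Each step lasts at least $\omega^2/2$, so $\gamma$ is $\Gamma$-Lipschitz with $\Gamma=4\rho\omega^{-2}$. During the steps leaving $z_j$, the curve is within $3\rho$ of every point of $A_j$. This gives the coupling. Note also that $\gamma$ stays within $\rho$ of $X$. Choose $s_j$ with $\gamma(s_j)=z_j$.

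(b) Let $Q=\lceil4\omega^{-3}\rceil\le5\omega^{-3}$ and $d_j(x)=\min_{g\in G}d(x,gz_j)$. For $1\le q\le Q$, put
\[
\rho_q=\rho\Big(1+\frac qQ\Big),\qquad h_q(x)=\min\Big(1,\ \frac{2Q}\rho\min_j|d_j(x)-\rho_q|\Big).
\]
Given $x$ and $q$, let $j$ be the least index with $d_j(x)<\rho_q$. Let $g$ be the element of $G$ with $d(x,gz_j)<\rho_q$, which is unique since $\delta_X>4\rho$. For $r$ in the interval $P_q=[\frac{q-1}Q,\frac qQ]$, define
\[
\Phi(x,r)=x-gz_j+g\gamma\big(s_j+h_q(x)\psi(r)\big),\qquad\psi(r)=2\dist(Qr,\Z).
\]
This equals $x$ at both ends of $P_q$, so the pieces fit together. The map $\Phi$ is equivariant. It stays within $2\rho$ of the curve $g\gamma$, hence within $3\rho$ of $X$. Its Lipschitz constant in $r$ is at most $2Q\Gamma\le40\rho\omega^{-5}$.

Next compare $x$ and $x'$, for $r\in P_q$. If they select the same pair $(j,g)$, use that $h_q$ is $2Q/\rho$-Lipschitz. Otherwise we claim that $h_q(x)+h_q(x')\le(2Q/\rho)\,d(x,x')$. Indeed, if the indices differ, then $\rho_q$ lies between $d_j(x)$ and $d_j(x')$ for the smaller index $j$. If only the group elements differ, then $d(x,x')\ge\delta_X-4\rho>\rho$. Since $\|\Phi(x,r)-x\|\le\Gamma h_q(x)$, in all cases
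\[
\|\Phi(x,r)-\Phi(x',r)\|\le(1+2Q\Gamma/\rho)\,d(x,x')\le41\omega^{-5}d(x,x').
\]

Finally, fix $x$, and call $q$ bad if $h_q(x)<1$. Each $j$ makes at most one $q$ bad, so the bad intervals $P_q$ have total length $b\le J/Q\le\rho/\Gamma$. Lebesgue measure is the average, over the good $q$, of the probability measures
\[
\nu_q=(1-b)\,Q\Leb|_{P_q}+\Leb|_{\text{bad intervals}} .
\]
Fix a good $q$, with its pair $(j,g)$. For $r\in P_q$, put $s(r)=s_j+\psi(r)$, which is uniformly distributed on $\R/\Z$. For $r$ in a bad interval, choose $s(r)\in\{s_1,\ldots,s_J\}$ with $g\gamma(s(r))$ nearest to $\Phi(x,r)$. In both cases $\|\Phi(x,r)-g\gamma(s(r))\|\le4\rho$. The law of $s$ under $\nu_q$ dominates $(1-b)\Leb$. Its monotone coupling with $\Leb$ on $[0,1)$ therefore moves points by at most $b$. By (a) and the invariance of $\mu$,
\[
W_\infty(\Phi(x,\cdot)_*\nu_q,\mu)\le4\rho+\Gamma b+3\rho\le8\rho .
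\]
Averaging over the good $q$ ends the proof.
\end{proof}

We can now prove rigidity in a form which makes no reference to $Y$.

\begin{proposition}\label{prop:rigid}
Let $L\ge1$ and $0<\delta\le\min(1,\delta_X)$. Put
\[
\omega=\omega\Big(\frac{\delta}{32L}\Big),\qquad\varepsilon(L,\delta)=\exp\big(-\exp(2C_0m\omega^{-5}/\delta)\big).
\]
Let $f,f':X^n\to\R^m$ be equivariant and $L$-Lipschitz, with $\mu^{\otimes n}\{|f-f'|>\delta/2\}\le\varepsilon(L,\delta)$. Then $f$ and $f'$ are joined by an equivariant $66L\omega^{-5}$-Lipschitz homotopy which stays within $5\delta$ of $f(X^n)\cup f'(X^n)$.
\end{proposition}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:sweep} with $\rho=\delta/(32L)$, and extend $f$ and $f'$ to $E^n$. For $x\in X^n$ and $r\in[0,1]^n$, put
\[
u_x(r)=f\big(\Phi(x_1,r_1),\ldots,\Phi(x_n,r_n)\big).
\]
This map is $M$-Lipschitz in $r$, with $M=2\omega^{-5}$. With the functionals of Theorem~\ref{thm:mean}, set
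\[
f_t(x)=\M_tu_x,\qquad0\le t\le2.
\]
Define $u'_x$ and $f'_t$ in the same way from $f'$.

By (i), $f_0=f$, and $f_t(x)$ is $41L\omega^{-5}$-Lipschitz in $x$ and $2M$-Lipschitz in $t$. It is equivariant, because $u_{gx}=gu_x$ and $G$ only permutes components. By (ii), $f_t(x)$ is within $\delta+3L\rho\le2\delta$ of $f(X^n)$. The same holds for $f'_t$.

Now fix any $x\in X^n$. The product of the couplings of Lemma~\ref{lem:sweep}(b) changes $|f-f'|$ by at most $16L\rho=\delta/2$. Hence
\[
\Leb\{|u_x-u'_x|>\delta\}\le\mu^{\otimes n}\{|f-f'|>\delta/2\}\le\varepsilon(L,\delta).
\]
By (iii), $|f_2(x)-f'_2(x)|\le5\delta$. Thus $f_2$ and $f'_2$ are uniformly close.

Follow $f_t$, then the segment from $f_2$ to $f'_2$, then $f'_t$ backwards. This path stays within $2\delta+5\delta/2$ of the two ranges. It takes time $5$ at speed at most $5\omega^{-5}$. Rescaling time to $[0,1]$ gives the stated constant.
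\end{proof}

From now on, $\delta=\min(1,\delta_X,\delta_Y/6)$.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Take $G$ trivial. If $\int|f-f'|\,d\mu^{\otimes n}\le\delta\,\varepsilon(L,\delta)/2$, then Proposition~\ref{prop:rigid} applies, by Markov's inequality. Compose its homotopy with $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Let $\rho=\delta/(32L)$ and $\omega=\omega(\rho)$. Take $\gamma$ and $\Phi$ from Lemma~\ref{lem:sweep}, and extend $f$ to $E^n$. Put
\[
L'=41L\omega^{-5},\qquad\tau=\delta\,\varepsilon(L',\delta)/32 .
\]
The map $F(s)=f(\gamma(s_1),\ldots,\gamma(s_n))$ is $\omega^{-2}$-Lipschitz on $(\R/\Z)^n$. Its influences $I_i=\sum_a\int|\partial_iF^a|$ therefore have sum at most $I=m\omega^{-2}$. Let
\[
T=\{i\ge2:I_i\le\tau\}.
\]
Then $n-|T|\le1+I/\tau$. Grouping indices greedily, we split $T$ into at most $1+I/\tau$ blocks, each of total influence at most $2\tau$.

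Fix a block $B$. For $r\in[0,1]^B$, let $f^r(x)$ be the value of $f$ at the point obtained from $x$ by replacing $x_i$ with $\Phi(x_1,r_i)$ for all $i\in B$. The map $f^r$ is equivariant and $L'$-Lipschitz, its values are within $3L\rho\le\delta$ of $Y$, and $f^0=f\circ\pi_B$.

Let $x,x'$ have law $\mu^{\otimes n}$, and let $r,s,s'$ be uniform, all five being independent. Using Lemma~\ref{lem:sweep}(b) for fixed $x$, and then Lemma~\ref{lem:sweep}(a), we get
\begin{align*}
\PP\big(|f(x)-f^r(x)|>\delta/2\big)&\le\PP\big(|f(x)-f(x'_B,x_{B^c})|>\delta/4\big)\\
&\le\PP\big(|F(s)-F(s'_B,s_{B^c})|>\delta/16\big),
\end{align*}
since $8L\rho=\delta/4$ and $6L\rho=3\delta/16$. Changing one coordinate at a time shows that
\[
\E|F(s)-F(s'_B,s_{B^c})|\le\sum_{i\in B}I_i\le2\tau .
\]
The last probability is thus at most $32\tau/\delta=\varepsilon(L',\delta)$.

For some $r$, Proposition~\ref{prop:rigid} with the constant $L'$ therefore joins $f$ to $f^r$. Then $t\mapsto f^{(1-t)r}$ joins $f^r$ to $f\circ\pi_B$. Both homotopies stay within $6\delta$ of $Y$. Composing with $R$, we obtain an equivariant homotopy $H_B$ in $Y$ from $f$ to $f\circ\pi_B$, with Lipschitz constant independent of $n$.

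Let $B_1,B_2,\ldots$ be the blocks, and let $T_j=B_1\cup\cdots\cup B_j$, with $T_0=\emptyset$. The homotopy $H_{B_j}(\pi_{T_{j-1}}x,t)$ joins $f\circ\pi_{T_{j-1}}$ to $f\circ\pi_{T_j}$. There are at most $1+I/\tau$ of these homotopies, and their concatenation proves the first assertion.

If $X$ is a manifold or a complex of dimension $d$, we can choose $\mu$ with $\omega(\rho)\ge c\rho^d$ for $\rho\le1$. Take the volume, or the sum of the volumes of the maximal faces, normalize it and average over $G$. Then $L'$, $I$ and the Lipschitz constant of $H_B$ are at most polynomial in $L$, while $1/\tau\le\exp\exp(CL^C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G$ trivial, and let $H$ be the homotopy from $f$ to $f\circ\pi_T$ given by Theorem~\ref{thm:equi}. Let $\pi$ freeze the coordinates of $T$ at arbitrary points. Since $\pi_T\circ\pi=\pi_T$, the homotopy $H(\pi x,t)$ joins $f\circ\pi$ to $f\circ\pi_T$. Concatenate $H$ with the reverse of this homotopy, and double $N$.
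\end{proof}

\textit{Remark.} If $X=\R/\Z$ and $G$ is trivial, one can use $\gamma(s)=s$ and $\Phi(x,r)=x+r$ in place of Lemma~\ref{lem:sweep}. Then $M=L'=L$, and the proof gives $N\le\exp\exp(CL)$.

\medskip

We record three consequences. The first is the analogue of the lemma behind Simon's theorem, by which every relevant variable has an influence bounded below in terms of the sensitivity. The second is a statement of KKL type.

\begin{corollary}
Let $X,Y,L,\mu,N,\varepsilon$ be as in Theorems~\ref{thm:main} and~\ref{thm:rigid}, and let $f:X^n\to Y$ be $L$-Lipschitz.
\begin{enumerate}
\item[(a)] Every essential coordinate $i$ of $f$ satisfies
\[
\iint d\big(f(x),f(x_1,\ldots,x_{i-1},y,x_{i+1},\ldots,x_n)\big)\,d\mu(y)\,d\mu^{\otimes n}(x)>\varepsilon .
\]
\item[(b)] If $n>N$ and the homotopy class of $f$ is invariant under a transitive group of permutations of the coordinates, then $f$ is homotopic to a constant.
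\item[(c)] The number of homotopy classes of maps $X^n\to Y$ which contain an $L$-Lipschitz map is a polynomial in $n$, of degree at most $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Otherwise, for some $y$, Theorem~\ref{thm:rigid} applies to $f$ and to $f$ with $x_i$ frozen at $y$.

(b) The set of essential coordinates is invariant and has at most $N$ elements, so it is empty.

(c) Let $a_s$ be the number of classes of maps $X^s\to Y$ which contain an $L$-Lipschitz map and have all $s$ coordinates essential. It is finite by the Arzel\`a--Ascoli theorem, since uniformly close maps to $Y$ are homotopic. Freezing coordinates and adding idle ones both preserve the Lipschitz bound. Hence the classes on $X^n$ with a given set of $s$ essential coordinates correspond bijectively to those counted by $a_s$. The total is $\sum_{s\le N}a_s\binom ns$.
\end{proof}

\section{The discrete case}\label{sec:disc}

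For finite complexes, the Lipschitz bound comes for free.

\begin{theorem}\label{thm:disc}
Let $K$ and $K'$ be finite simplicial complexes, with $K$ connected. There is $N$ such that, for every $n$ and every polymorphism $p:V^n\to V'$, the map $|p|$ is homotopic to an $N$-junta.

Suppose that a finite group acts simplicially on both complexes, and freely on $|K|$. Then the same holds for equivariant polymorphisms, with an equivariant homotopy.
\end{theorem}

\begin{proof}
For $w\in V'$ and $x\in|K|^n$, set
\[
\varphi_w(x)=\max_{v:\,p(v)=w}\ \min_i\,x_i(v_i),
\]
an empty maximum being $0$. Each $\varphi_w$ is $1$-Lipschitz. Choosing for each $v_i$ a vertex of largest weight shows that $\sum_w\varphi_w\ge1/|V|$. So $f=(\varphi_w)_w/\sum_w\varphi_w$ is $|V|(1+|V'|)$-Lipschitz.

The probability vectors $f(x)$ and $|p|(x)$ have the same support, namely the face $p(\supp x_1\times\cdots\times\supp x_n)$. Thus $f$ maps into $|K'|$, and the linear homotopy from $f$ to $|p|$ stays in $|K'|$. This homotopy is equivariant if $p$ is. Apply Theorem~\ref{thm:equi} to $f$.
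\end{proof}

Let $A$ be a finite graph without loops. Let $\mathrm B(A)$ be the following form of its box complex (see \cite{MZ}). The vertices are the oriented edges of $A$. A set of them is a face if it lies in a product $S\times S'$ of vertex sets, all of whose pairs are edges. Reversing the edges defines an action of $\Z/2\Z$. A homomorphism $p$ from the direct power $A^n$ to a graph $A'$ gives an equivariant polymorphism from $\mathrm B(A)$ to $\mathrm B(A')$, which sends $((v_i,v_i'))_i$ to $(p(v),p(v'))$.

\begin{corollary}
Let $A$ and $A'$ be finite graphs without loops, with $A$ connected and not bipartite. There is $N=N(A,A')$ such that the map $|\mathrm B(A)|^n\to|\mathrm B(A')|$ induced by any homomorphism $A^n\to A'$ is equivariantly homotopic to an $N$-junta.
\end{corollary}

\begin{proof}
Since $A$ has no loop, no face contains an edge together with its reverse. So the action on $|\mathrm B(A)|$ is free. The successive edges of a walk, oriented alternately forwards and backwards, form a path in $\mathrm B(A)$. As $A$ is connected and has an odd cycle, $\mathrm B(A)$ is connected. Theorem~\ref{thm:disc} applies.
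\end{proof}

The bounded essential arity found in \cite{KOWZ} for $A'=K_3$, and for a cohomological invariant in \cite{AFOTW} for $A'=K_4$, thus holds for every target graph and for the whole equivariant homotopy class.

\section{The case of a wedge of spheres}\label{sec:lower}

For maps to the circle, the number of essential coordinates is linear in $L$. In general it is not bounded by any polynomial. The example is a topological version of the address function, which plays the same role for Boolean functions (see \cite{NS}).

\begin{theorem}\label{thm:lower}
Let $X=\R/4\Z$ and let $Y$ be a triangulation of $S^3\vee S^3$. There is $c>0$ such that, for all large $L$, there are $n$ and an $L$-Lipschitz map $X^n\to Y$ with at least $\exp(cL^{1/6})$ essential coordinates.
\end{theorem}

Say that a class in $\pi_q(Y)$ has \textit{cost at most $\ell$} if it is represented by an $\ell$-Lipschitz map $[-1,1]^q\to Y$ sending the boundary to the base point $*$.

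\begin{lemma}\label{lem:white}
If two classes have cost at most $\ell$, their Whitehead product has cost at most $12\ell$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'$ be representatives, defined on $[-1,1]^q$ and $[-1,1]^{q'}$. Squeezing $\alpha$ into half of its cube, we may assume that it is $2\ell$-Lipschitz and that $\alpha(0)=*$. The Whitehead product is represented on the boundary of $[-1,1]^{q+q'}$ by the map $w(x,y)$ equal to $\alpha(x)$ if $|y|=1$ and to $\alpha'(y)$ if $|x|=1$. This map multiplies the lengths of curves by at most $2\ell$.

For $z\in[-1,1]^{q+q'-1}$ and $s=|z|$, let
\[
\sigma(z)=\begin{cases}(3z,\,-1)&\text{if }s\le1/3,\\ (z/s,\ 6s-3)&\text{if }1/3\le s\le2/3,\\ (3(1-s)z/s,\ 1)&\text{if }s\ge2/3.\end{cases}
\]
This map is $6$-Lipschitz on each piece, hence on the cube. It identifies the cube, with its boundary collapsed, with the boundary of $[-1,1]^{q+q'}$. The collapsed boundary goes to $(0,\ldots,0,1)$, where $w=\alpha(0)=*$. So $w\circ\sigma$ is a representative as required, up to a reflection.
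\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha_0,\alpha_1\in\pi_3(Y)$ be the two inclusions, of cost at most $\ell_0$, and let $\alpha_{j+1}=[\alpha_j,\alpha_{j-1}]$. By Hilton's theorem \cite{Hil}, $\pi_*(Y)\otimes\mathbb Q$ is the free Lie algebra on $\alpha_0$ and $\alpha_1$. Subalgebras of a free Lie algebra are free \cite[Chapter~2]{Reu}, so linearly independent elements have a non-zero bracket. For $j\ge2$ the classes $\alpha_j$ and $\alpha_{j-1}$ have different degrees. By induction, no $\alpha_j$ is zero.

The degree of $\alpha_j$ is $2F_j+1$, where $F_0=F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. The golden ratio exceeds $12^{1/6}$, so $2F_j\ge12^{j/6}$. By Lemma~\ref{lem:white}, the cost of $\alpha_j$ is at most $12^j\ell_0$. For $L\ge\ell_0$ we thus have an $L$-Lipschitz representative $\alpha$ of a non-zero class in $\pi_q(Y)$, with
\[
q-1\ge\big(L/(12\ell_0)\big)^{1/6}.
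\]

Extend $\alpha$ by $*$ from $[-1,1]^q$ to the torus $X^q$. The extension is not null-homotopic. Indeed, it is the composition of a map $X^q\to S^q$ of degree one with $\alpha$. The attaching map of the top cell of a torus becomes null-homotopic after one suspension (see \cite[Section~4.I]{Hat}). By the Puppe sequence, only the zero class of $\pi_q(Y)$ becomes trivial on $X^q$. Base points do not matter, since $Y$ is simply connected.

Tile $X^{q-1}$ by $2^{q-1}$ cubes of side $2$, with centres $o_a$, and introduce one further variable $y_a\in X$ for each cube. Define
\[
f(x,y)=\alpha(x-o_a,y_a)\qquad\text{when $x$ lies in the cube of centre }o_a .
\]
This map equals $*$ when $x$ is on the boundary of a cube, so it is well defined and $L$-Lipschitz. Fix $a$, and freeze all the other $y_b$ at $2$. What remains is a translate of the extension of $\alpha$, which is not null-homotopic. It becomes constant when $y_a$ is also frozen at $2$. Hence each of the $2^{q-1}$ coordinates $y_a$ is essential for $f$.
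\end{proof}

\textit{Remark.} Simple examples show the role of the hypotheses of Theorem~\ref{thm:main}. If $X$ and $Y$ have two points each, every Boolean function is Lipschitz with a fixed constant, so connectedness cannot be dropped. The maximum metric cannot be replaced by the sum of the distances, as the map $x\mapsto\sum_ix_i$ from a torus to the circle shows. Nor is it enough to bound the total influence in the mean. If the map $\alpha$ above is concentrated in a cube of side $s$ in $X^q$, then $\int\sum_i|\partial_i\alpha|$ tends to $0$ with $s$, while all $q$ coordinates remain essential.

\medskip

Two questions are left open. We do not know whether Theorem~\ref{thm:main} holds for the Euclidean product metric, since Lemma~\ref{lem:range} uses the $\ell_1$ bound on the gradient. Also, for $X$ and $Y$ as in Theorem~\ref{thm:lower}, we have placed the largest number of essential coordinates between $\exp(cL^{1/6})$ and $\exp\exp(CL)$, and we do not know whether the second exponential is needed.

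\end{document}
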